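\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}

\title{Identification of the coefficient of a viscoelastic string with unknown past:
the minimal time and the role of quasi-analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:} The coefficient $q(x)$ of a viscoelastic string of
length $L$, with known relaxation kernel and unit wave speed, can be identified from one
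end in time $2L$, provided that the string has never been deformed before. We determine
how far this proviso can be removed. The input is chosen in advance on $(0,T)$ and the
output is recorded on the same interval. The past motion is unknown, of finite duration
and of arbitrary size. For every kernel of class $C^3$ and every $T<4L$, no input
identifies $q$. If the kernel is also completely monotone, or belongs to a
quasi-analytic Denjoy--Carleman class, then for every $T>4L$ one smooth input identifies
$q$. Every Denjoy--Carleman class which is not quasi-analytic contains a positive,
decreasing and convex kernel, arbitrarily close to $e^{-t}$, for which no input
identifies $q$ in any finite time.

\section{Introduction}

The stress in a viscoelastic body depends on all its previous deformations. For a
string, the linear model of Maxwell and Boltzmann is
\begin{equation}\label{eq:model}
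w_t(t)=\int_{-\infty}^t N(t-s)\cL_q w(s)\dd s\,,\qquad
\cL_q=\partial_x^2+q(x)\,,\quad x\in(0,L)\,.
\end{equation}
Here $w$ is the displacement and $N$ is the relaxation kernel. We normalize $N(0)=1$, so
that waves travel with speed $1$. The end $x=L$ is clamped. At the other end we impose an
input $f$ and we record an output $y$:
\begin{equation}\label{eq:record}
w(L,t)=0\,,\qquad w(0,t)=f(t)\,,\qquad y(t)=w_x(0,t)\,,\qquad 0<t<T\,.
\end{equation}

Pandolfi~\cite{Pandolfi} extended the Blagoveshchenski\u\i\ equation and the boundary
control method to~(\ref{eq:model}), and so reconstructed $q$ from the map $f\mapsto y$
for every known $N\in C^3$. The reconstruction on the whole of $(0,L)$ uses this map on
$(0,2L)$. The map is a convolution, so one experiment is enough to find it.

This rests on the assumption that $w=0$ for \emph{every} $t<0$. For a material with
persistent memory the assumption is a strong one. A specimen which was deformed once, for
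example in a previous test, keeps a residual stress. This acts in~(\ref{eq:model}) as an
unknown source, which depends both on $x$ and on $t$.

So, our problem is the following: \emph{can we choose $T$ and $f$ in such a way that the
record~(\ref{eq:record}) determines $q$, whatever happened before $t=0$?} Let $T_*(N)$ be
the infimum of the times for which this is possible. We prove three facts.
\begin{enumerate}
\item $T_*(N)\ge 4L$ for every $N\in C^3$. In fact, let $T<4L$, and take any input and
any two coefficients with different mean values. Then there is a past boundary
deformation, the same for both strings, after which the two records coincide.
\item $T_*(N)=4L$ if $N$ is also completely monotone, or belongs to a quasi-analytic
class. For completely monotone and for analytic kernels, an input which works when $T>4L$
is
\begin{equation}\label{eq:explicit}
f(t)=\sum_{j=1}^{\infty}\left(\frac{t}{T+2}\right)^{\lfloor 2^j/\sqrt j\rfloor}
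\cos(2^jt)\,.
\end{equation}
\item In every class which is not quasi-analytic, for example in every Gevrey class of
order greater than $1$, there are kernels with $T_*(N)=+\infty$. They can be taken
positive, decreasing, convex and arbitrarily close to the Maxwell kernel $e^{-t}$.
\end{enumerate}
Hence, under the hypotheses made on $N$ in~\cite{Pandolfi}, the assumption on the past
cannot be dropped. It can be dropped on a whole Denjoy--Carleman class exactly when the
class is quasi-analytic, and then the time doubles.

\begin{Remark}{\rm The scope of these statements is as follows.
\begin{itemize}
\item In the positive result the past is any motion of finite duration. The two negative
results use only pasts produced from rest by moving the end $x=0$.
\item The input is chosen in advance, and no bound on the size of the past is assumed.
\item The positive result is a uniqueness theorem. We prove no stability estimate, and we
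do not decide the case $T=4L$.
\end{itemize}}
\end{Remark}

We comment on earlier work. The closest paper is~\cite{Pandolfi}. Other identification
results for equations with memory, such as~\cite{AIW} for the kernel and the
recent~\cite{CHS,DD} for space dependent coefficients, also start from a known state.
Unknown initial data have been studied for one dimensional equations \emph{without}
memory in~\cite{Feiz,FK2}. There the measurement is passive, and a priori conditions are
imposed on the unknowns. Single inputs which determine a coefficient of a wave equation
started from rest are in~\cite{BHKOR,FK1}. For finite dimensional systems, the design of
inputs which work for every initial state is the theory of persistent excitation,
see~\cite{Willems}. We know of no previous result on the identification of $q$
in~(\ref{eq:model}) with an unknown past.

The proofs borrow some known ideas. The translation argument in Sect.~\ref{sec:lower} is
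of the compactness--uniqueness type, as in~\cite{BLR}. Sect.~\ref{sec:ident} is modelled
on the gap theorems of Fabry, Levinson and Beurling, see~\cite{Koosis}.
Sect.~\ref{sec:example} uses the square of a Jacobian as in Tougeron's implicit function
theorem~\cite{Tougeron}, and the rest to rest inputs of flatness based
control~\cite{MRFR}.

Instrumental results are stated in Sect.~\ref{sec:prel} and proved in the Appendix. The
three facts above are proved in Sections~\ref{sec:lower},~\ref{sec:ident}
and~\ref{sec:example}, whose proofs are independent of each other.

\subsection{Assumptions and notation}

Throughout the paper we keep the hypotheses of~\cite{Pandolfi}:
\begin{itemize}
\item $N\in C^3([0,+\infty))$ is real and known, and $N(0)=1$;
\item the coefficients $q$ are real and continuous on $[0,L]$.
\end{itemize}
Kernels are extended with $0$ to $t<0$. The star is the convolution on $\R$, and
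$\hat g(\lambda)=\int_\R e^{-\lambda t}g(t)\dd t$. The letter $C$ denotes constants which
may change from line to line.

\paragraph{Motions and loadings.}
A \emph{motion} of the string $q$, observed on $(0,T)$, is a function
$w\in L^2(-\infty,T;H^2(0,L))$ with these properties: it vanishes for $t<-\tau$, for some
$\tau$; it vanishes at $x=L$; its restriction to $(0,T)$ is in $H^1(0,T;L^2(0,L))$; and
\begin{equation}\label{eq:motion}
w_t=N*\cL_qw+v\qquad\text{for }0<t<T\,,
\end{equation}
for some $v\in L^2(0,L)$ independent of $t$. No equation is imposed for $t<0$.
Eq.~(\ref{eq:model}) is the case $v=0$. We include $v$ in order to leave the initial
velocity free.

A \emph{loading} is a real function $F\in H^2(\R)$ with compact support. We denote by
$w_q^F$ the solution of~(\ref{eq:model}) on the whole time axis which starts from rest
and satisfies $w(0,t)=F(t)$, $w(L,t)=0$ (see Lemma~\ref{lem:transfer}). It is a motion
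for every $T$. Its output is $y_q^F=\partial_xw_q^F(0,\cdot)$.

\begin{Definition}{\rm
A real function $f\in H^2(0,T)$ is an \emph{identifying input} for $N$ when the following
holds: if a motion of $q_1$ and a motion of $q_2$ both have input $f$ on $(0,T)$ and have
the same output on $(0,T)$, then $q_1=q_2$. The number $T_*(N)\in[0,+\infty]$ is the
infimum of the times $T$ for which an identifying input exists.}
\end{Definition}

\paragraph{Classes of kernels.}
Let $\{\mu_p\}_{p\ge1}$ be nondecreasing, with $\mu_p\ge p$, and put $M_0=1$,
$M_p=\mu_1\cdots\mu_p$. The \emph{Denjoy--Carleman class} $\cC(M)$ consists of the
functions $N\in C^\infty([0,+\infty))$ such that for every $\ell>0$ there is $B$ with
\begin{equation}\label{eq:class}
|N^{(p)}(t)|\le B^{p+1}M_p\,,\qquad 0\le t\le\ell\,,\quad p\ge0\,.
\end{equation}
The class is \emph{quasi-analytic} when $\sum1/\mu_p=+\infty$. The choice $\mu_p=p$ gives
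the functions analytic on $[0,+\infty)$, and $\mu_p=p^s$, $s>1$, gives the Gevrey classes.

The kernel is \emph{completely monotone} when
$N(t)=\int_{[0,\infty)}e^{-st}\dd\varpi(s)$ with a positive measure $\varpi$. Under our
assumptions, $\varpi$ has mass $1$ and finite first moment $-N'(0)$.

\section{\label{sec:prel}Preliminaries}

Let $\psi_q(x,z)$ solve $\cL_q\psi=z\psi$, $\psi(L)=0$, $\psi'(L)=-1$. We put
\[
S_q(z)=\psi_q(0,z)\,,\qquad P_q(z)=\psi_q'(0,z)\,,\qquad m_q=P_q/S_q\,.
\]
When we compare $q_1$ and $q_2$, we write the indices $1$, $2$ in place of $q_1$, $q_2$.
Green's formula gives
\begin{equation}\label{eq:D}
D(z):=P_1S_2-P_2S_1=\int_0^L(q_1-q_2)\psi_1\psi_2\dd x\,,\qquad
m_1-m_2=\frac{D}{S_1S_2}\,.
\end{equation}

We use four classical facts.
\begin{itemize}
\item The functions $\psi_q$, $\psi_q'$ are entire in $z$. If $z=k^2$, $|k|\ge1$, then,
uniformly in $x$ (see~\cite[Ch.~1]{PT}),
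\begin{equation}\label{eq:asy}
\begin{aligned}
\psi_q&=k^{-1}\sinh k(L-x)+O\big(|k|^{-2}e^{(L-x)|\re k|}\big)\,,\\
\psi_q'&=-\cosh k(L-x)+O\big(|k|^{-1}e^{(L-x)|\re k|}\big)\,.
\end{aligned}
\end{equation}
\item (Borg--Marchenko, see~\cite[Ch.~1]{FY}.) If $m_1\equiv m_2$ then $q_1=q_2$.
\item (See~\cite[Ch.~III]{Koosis}.) If $H\not\equiv0$ is entire of exponential type and
bounded on $\R$, then
\begin{equation}\label{eq:logint}
\int_\R\frac{\log|H(\omega)|}{1+\omega^2}\dd\omega>-\infty\,.
\end{equation}
\item (Paley--Wiener--Schwartz, see~\cite[Sects.~7.3, 7.4]{Hormander}.) A function
holomorphic in a right half plane and bounded there by
$C(1+|\lambda|)^Ce^{-a\re\lambda}$ is the Laplace transform of a distribution supported
in $[a,+\infty)$. An entire function bounded by $C(1+|\lambda|)^Ce^{a|\re\lambda|}$ is
the transform of a distribution supported in $[-a,a]$.
\end{itemize}

The next four lemmas are proved in the Appendix. The first one gives the transfer
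function of the string.

\begin{Lemma}\label{lem:transfer}
For every loading $F$, the solution $w_q^F$ exists and is unique in
$L^2_{\rm loc}(\R;H^2(0,L))\cap H^1_{\rm loc}(\R;L^2(0,L))$. If $F=0$ for $t<-\tau$, the
solution up to time $T$ depends only on the restriction of $N$ to $[0,T+\tau]$.

If $N$ and its first three derivatives are bounded then, in a half plane
$\re\lambda\ge\sigma$,
\begin{equation}\label{eq:k}
z(\lambda):=\frac{\lambda}{\hat N(\lambda)}=k(\lambda)^2\,,\qquad
k(\lambda)=\lambda-\gamma+O(1/|\lambda|)\,,\qquad\gamma=\frac{N'(0)}2\,.
\end{equation}
In this half plane $\psi_q(x,z(\lambda))/S_q(z(\lambda))$ is bounded, and
$\hat y_q^F=m_q(z(\lambda))\hat F$.
\end{Lemma}

The second lemma provides the frequencies and the exponents of our input.

\begin{Lemma}\label{lem:seq}
Let $\sum1/\mu_p=+\infty$. There exist positive integers $\nu_1<\nu_2<\dots$ and
$n_1,n_2,\dots$ such that, with $d_j=\min_{i\ne j}|\nu_i-\nu_j|$:
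\begin{itemize}
\item[(a)] $n_j\ge\sqrt{\nu_j/2}$ and $n_j/d_j\to0$;
\item[(b)] $\mu_{Kn_j}/\nu_j\to0$ for every fixed integer $K\ge1$, and in particular
$n_j/\nu_j\to0$;
\item[(c)] $\sum_j(n_j/\nu_j)^2=+\infty$.
\end{itemize}
If $\mu_p=p$ we can take $\nu_j=2^j$ and $n_j=\lfloor2^j/\sqrt j\rfloor$.
\end{Lemma}

The last two lemmas concern the case $\sum1/\mu_p<+\infty$. Let $\cE$ be the space of the
real functions $\beta\in C^\infty(\R)$ such that, for every bounded interval $I$, every
integer $l\ge0$ and every $h>0$,
\[
\sup_I|\beta^{(p+l)}|\le C_{I,l,h}\,h^pM_p\qquad\text{for all }p\ge0\,.
\]
We say that $H(\lambda)$ is \emph{$M$-small} on a half plane if, for every $l$ and $h$,
\[
(1+|\lambda|)^{p+l}|H(\lambda)|\le C_{l,h}\,h^pM_p\qquad\text{for all }p\ge0
\]
on that half plane. This property is preserved if we multiply $H$ by a function of
polynomial growth. It is also preserved by a change of variable $k=k(\lambda)$ with
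$k-\lambda$ bounded.

\begin{Lemma}\label{lem:E}
Let $\sum1/\mu_p<+\infty$. Then:
\begin{enumerate}
\item $\cE$ is an algebra. For every compact interval, it contains a function equal to
$1$ on the interval and supported in any prescribed neighborhood of it.
\item If $\beta\in\cE$ has compact support in $[0,+\infty)$, then $\hat\beta$ is
$M$-small on $\re\lambda\ge-2$.
\item If $H$ is holomorphic and $M$-small on a right half plane, and real for real
$\lambda$, then $H=\hat\beta$ with $\beta\in\cE$ and $\beta=0$ for $t\le0$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:q}
Let $\sum1/\mu_p<+\infty$ and $\omega_n=n\pi/L$. There exist $q\in C^\infty([0,L])$,
$q\not\equiv0$, and a real summable sequence $\{c_n\}$ such that
\begin{equation}\label{eq:mq}
m_q(z)-m_0(z)=\sum_{n\ge1}\frac{c_n}{z+\omega_n^2}
\end{equation}
and $k\mapsto m_q(k^2)-m_0(k^2)$ is $M$-small on $\re k\ge1$.
\end{Lemma}

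\section{\label{sec:lower}The lower bound for the time}

In this section $N$ is any kernel which satisfies the standing assumptions.

\begin{Theorem}\label{thm:lower}
Let $0<T<4L$ and $\int_0^L(q_1-q_2)\dd x\ne0$. For every real $f\in H^2(0,T)$ there
exists a loading $F$, equal to $0$ for $t<-5L$, such that
\[
F=f\quad\text{and}\quad y_{q_1}^F=y_{q_2}^F\qquad\text{on }(0,T)\,.
\]
In particular, $T_*(N)\ge4L$.
\end{Theorem}

\Proof Put $\mathcal Bg=y_{q_1}^g-y_{q_2}^g$. We shall prove that
\begin{equation}\label{eq:onto}
\mathcal B:\ H_0^2(-5L,0)\longrightarrow H^2(0,T)\quad\text{is surjective.}
\end{equation}
This gives the theorem. Indeed, extend $f$ to a loading $F^0$ which vanishes for $t<-L$,
solve $\mathcal Bg=-\mathcal BF^0$ on $(0,T)$, and put $F=F^0+g$.

Only times in $[-5L,4L]$ are involved, so we can assume that $N$ has compact support. By
Lemma~\ref{lem:transfer} and~(\ref{eq:D}), $\mathcal B$ multiplies Laplace transforms by
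\[
\hat\rho(\lambda)=\int_0^L(q_1-q_2)\frac{\psi_1}{S_1}\,\frac{\psi_2}{S_2}\dd x\,,
\qquad z=z(\lambda)\,.
\]
This function is bounded for $\re\lambda\ge\sigma$, where we take $\sigma>\gamma$. Hence
$\mathcal B$ maps loadings into $H^2_{\rm loc}(\R)$, and the operator in~(\ref{eq:onto})
is bounded.

\emph{Step 1: on $(0,4L)$ the range has finite codimension.} On the line
$\re\lambda=\sigma$, formulas~(\ref{eq:asy}) and~(\ref{eq:k}) give, for $i=1,2$,
\[
\frac{\psi_i}{S_i}=\frac{\sinh\big((\lambda-\gamma)(L-x)\big)}
{\sinh\big((\lambda-\gamma)L\big)}+O(1/|\lambda|)\,.
\]
Let $c=\int_0^L(q_1-q_2)\dd x$ and $\vartheta=e^{2\gamma L}$. From
$2\sinh^2s=\cosh2s-1$ and the Riemann--Lebesgue lemma we get, on this line,
\[
\hat\rho(\lambda)=-\frac{c}{2\sinh^2\big((\lambda-\gamma)L\big)}+o(1)
=-2c\sum_{n\ge1}n\vartheta^ne^{-2nL\lambda}+o(1)\,.
\]
The remainder is a uniform limit of bounded multipliers with compact support on the line,
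and these are smoothing. So it defines a compact operator from $H_0^2(-4L,0)$ to
$H^2(0,4L)$. The principal part is the operator
\[
(\mathcal B_0g)(t)=-2c\sum_{n\ge1}n\vartheta^ng(t-2nL)\,.
\]
If $g$ is supported in $[-4L,0]$ and $0<t<2L$, then
\[
\begin{pmatrix}(\mathcal B_0g)(t)\\(\mathcal B_0g)(t+2L)\end{pmatrix}
=-2c\begin{pmatrix}\vartheta&2\vartheta^2\\2\vartheta^2&3\vartheta^3\end{pmatrix}
\begin{pmatrix}g(t-2L)\\g(t-4L)\end{pmatrix}.
\]
The matrix has determinant $-\vartheta^4$, and $c\ne0$. So $\mathcal B_0$ is an
isomorphism of $H_0^2(-4L,-2L)\oplus H_0^2(-2L,0)$ onto
$H_0^2(0,2L)\oplus H_0^2(2L,4L)$, which is closed and of finite codimension in
$H^2(0,4L)$. A compact perturbation of a Fredholm operator is Fredholm. Therefore the
image $\mathcal R$ of $H_0^2(-4L,0)$ under $\mathcal B$ has finite codimension in
$H^2(0,4L)$.

\emph{Step 2: on $(0,T)$ the codimension is zero.} The range of the operator
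in~(\ref{eq:onto}) contains the restrictions of the elements of $\mathcal R$. So it has
finite codimension and, being the range of a bounded operator, it is closed. Suppose that
a nonzero continuous functional $u$ on $H^2(0,T)$ annihilates it. For
$0<s<\min\{L,4L-T\}$ we define
\[
u_s(\varphi)=u\big(\varphi(\cdot+s)|_{(0,T)}\big)\,,\qquad\varphi\in H^2(0,4L)\,.
\]
The operator $\mathcal B$ commutes with translations, and $g(\cdot+s)\in H_0^2(-5L,0)$
when $g\in H_0^2(-4L,0)$. Hence every $u_s$ annihilates $\mathcal R$. As distributions on
$\R$, the $u_s$ are distinct translates of a nonzero distribution with compact support.
Their supports have distinct left endpoints, so they are linearly independent. This
contradicts Step~1.\fine

\section{\label{sec:ident}Identification of $q(x)$ when $T>4L$}

Now we prove that the bound of Theorem~\ref{thm:lower} is sharp.

\begin{Theorem}\label{thm:ident}
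Let $T>4L$ and $\sum1/\mu_p=+\infty$, and let $\nu_j$, $n_j$ be as in
Lemma~\ref{lem:seq}. Then
\begin{equation}\label{eq:input}
f(t)=\sum_{j\ge1}(t/b)^{n_j}\cos\nu_jt\,,\qquad b=T+2\,,
\end{equation}
belongs to $C^\infty([0,T])$. It is an identifying input for every kernel which satisfies
the standing assumptions and either belongs to $\cC(M)$ or is completely monotone.
\end{Theorem}

The input~(\ref{eq:explicit}) is the case $\mu_p=p$. The idea of the proof is that each
term of~(\ref{eq:input}) forces the function $D(-\omega^2)$ of~(\ref{eq:D}) to be
exponentially small on an interval around $\omega=\nu_j$. Together, these intervals
violate~(\ref{eq:logint}).

\medskip
\Proof The $\nu_j$ are distinct integers and $\sqrt{\nu_j/2}\le n_j\le C\nu_j$. So the
series and all its derivatives converge uniformly on $[0,T]$.

Let $w_1$, $w_2$ be motions of $q_1$, $q_2$ with input $f$ and the same output $y$, both
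zero for $t<-\tau$. Let $v_1$, $v_2$ be the corresponding terms in~(\ref{eq:motion}). We
put
\[
\delta=T/2-2L>0\,,\qquad\eta=e^{-4}/b\,,
\]
and we fix $K\ge1$ so large that
\begin{equation}\label{eq:K}
K/\eta\le e^{\delta K/5}\,.
\end{equation}
In Steps~1--4 the index $j$ is large, and the constants do not depend on $j$, $\lambda$
or $t$. We write $\nu=\nu_j$, $n=n_j$, $\zeta=\lambda-\ii\nu$, and we work in the disc
\[
\Delta=\{\lambda:\ |\zeta|\le Kn\}\,.
\]
By~(b), in this disc $\operatorname{Im}\lambda\ge\nu/2$ and $|\lambda|\le2\nu$.

\emph{Step 1: an auxiliary kernel.} There exists $N_\lambda\in C^1([0,T+\tau])$,
holomorphic in $\lambda$ near $\Delta$, such that, with
$E_\lambda=N+N_\lambda'-\lambda N_\lambda$,
\begin{equation}\label{eq:Nl}
|N_\lambda(t)|\le C\,,\qquad|\lambda N_\lambda(0)-1|\le C/\nu\,,\qquad
|E_\lambda(t)|\le Ce^{-KTn/2}\,.
\end{equation}
This is the only place where the additional hypothesis on $N$ is used.

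If $N$ is completely monotone, take
\[
N_\lambda(t)=\int\frac{e^{-st}}{\lambda+s}\dd\varpi(s)\,.
\]
Then $E_\lambda=0$ and $1-\lambda N_\lambda(0)=\int s(\lambda+s)^{-1}\dd\varpi(s)$. Since
$|\lambda+s|\ge\nu/2$, we have~(\ref{eq:Nl}).

If $N\in\cC(M)$, fix an integer $K'\ge KT$ and take
\[
p=K'n\,,\qquad N_\lambda=\sum_{l=0}^{p-1}\frac{N^{(l)}}{\lambda^{l+1}}\,,
\qquad\text{so that}\quad E_\lambda=\frac{N^{(p)}}{\lambda^p}\,.
\]
Let $B$ be as in~(\ref{eq:class}) with $\ell=T+\tau$. By~(b), $B\mu_p\le|\lambda|/2$ for
large $j$. Hence
\[
\frac{|N^{(l)}(t)|}{|\lambda|^l}\le\frac{B^2\mu_1}{|\lambda|}\,2^{1-l}\,,
\qquad1\le l\le p\,,
\]
and~(\ref{eq:Nl}) follows because $2^{-p}\le e^{-KTn/2}$.

In both cases we put $z=\lambda/N_\lambda(0)$. By~(\ref{eq:Nl}),
\begin{equation}\label{eq:kloc}
z=k^2\,,\qquad k=\lambda\big(\lambda N_\lambda(0)\big)^{-1/2}=\lambda+O(1)\,,
\end{equation}
and $k$ is holomorphic near $\Delta$. In Steps~2--4 the functions $\psi_i$, $S_i$, $P_i$
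and $D$ are evaluated at this $z$.

\emph{Step 2: elimination of the output.} For $i=1,2$ and $0\le t\le T$, let
\[
u_i=\cL_{q_i}w_i\,,\qquad V_i=N_\lambda*u_i+w_i+v_i/\lambda\,.
\]
The convolution includes the past. We have $\|V_i(t)\|_{L^2(0,L)}\le C$ and,
from~(\ref{eq:motion}),
\[
\partial_tV_i-\lambda V_i=N_\lambda(0)(\cL_{q_i}-z)w_i+E_\lambda*u_i\,.
\]
Two integrations by parts give
$\int_0^L\psi_i\,(\cL_{q_i}-z)w_i\dd x=P_if-S_iy$. So $y$ cancels from the equation of
\[
X(t,\lambda)=\frac1{N_\lambda(0)}
\left(S_2\int_0^LV_1\psi_1\dd x-S_1\int_0^LV_2\psi_2\dd x\right).
\]
Namely,
\begin{equation}\label{eq:X}
X_t-\lambda X=Df+r\qquad\text{on }(0,T)\,,
\end{equation}
where $r$ has the same expression as $X$, with $E_\lambda*u_i$ in place of $V_i$.
By~(\ref{eq:asy}) and~(\ref{eq:kloc}), $|\psi_i|$ and $|S_i|$ are at most
$C\nu^{-1}e^{L|\re\lambda|}$. Also $|N_\lambda(0)|^{-1}\le C\nu$ and
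$|\re\lambda|\le Kn$. Hence, in $\Delta$,
\begin{equation}\label{eq:bounds}
|X|+|D|\le Ce^{2L|\re\lambda|}\,,\qquad|r|\le Ce^{-\delta Kn}\,.
\end{equation}

\emph{Step 3: elimination of the input.} The function
\[
\phi_{\nu,n}(t,\lambda)=-\frac{e^{\ii\nu t}}{2b^n}\sum_{l=0}^n\frac{n!}{(n-l)!}\,
\frac{t^{n-l}}{(\lambda-\ii\nu)^{l+1}}
\]
solves $(\partial_t-\lambda)\phi_{\nu,n}=\frac12(t/b)^ne^{\ii\nu t}$. Since
$n!/(n-l)!\le\binom nln^l$, for any real $\nu$ and any $n\ge1$ we have
\begin{equation}\label{eq:phi}
|\phi_{\nu,n}(t,\lambda)|\le\left(\frac{T+1}{T+2}\right)^n\qquad
\text{if }|\lambda-\ii\nu|\ge n\,,\quad0\le t\le T\,.
\end{equation}
Put $\phi=\sum_{i\ge1}(\phi_{\nu_i,n_i}+\phi_{-\nu_i,n_i})$. By~(a) and~(b), if $j$ is
large and $\lambda\in\Delta$, then
\[
|\lambda-\ii\nu_i|\ge\tfrac12\max\{d_i,d_j\}\ge n_i\quad(i\ne j)\,,\qquad
|\lambda+\ii\nu_i|\ge\nu_i+\nu/2\ge n_i\quad(\text{all }i)\,.
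\]
So~(\ref{eq:phi}) applies to every term except $\phi_{\nu,n}$. It follows that
$\phi-\phi_{\nu,n}$ is holomorphic inside $\Delta$, continuous on $\Delta$, and bounded
by $C$. Moreover $|\phi|\le C$ on $\partial\Delta$, and $\phi_t-\lambda\phi=f$.
By~(\ref{eq:X}), the function $Y=X-D\phi$ solves
\begin{equation}\label{eq:Y}
Y_t-\lambda Y=r\,.
\end{equation}
Its only possible singularity in $\Delta$ is a pole at $\zeta=0$, of order at most $n+1$.

\emph{Step 4: $D$ is exponentially small near $\lambda=\ii\nu$.} On $\partial\Delta$ we
have $|Y|\le Ce^{2L|\re\lambda|}$. We integrate~(\ref{eq:Y}) forward from $t=0$ when
$\re\lambda\le0$, and backward from $t=T$ when $\re\lambda\ge0$. In both cases we gain
the factor $e^{-T|\re\lambda|/2}$ at the midpoint. With~(\ref{eq:bounds}) this gives
\[
|Y(T/2,\lambda)|\le Ce^{-\delta|\re\lambda|}\qquad\text{on }\partial\Delta\,.
\]
The function $(\zeta/(Kn))^{n+1}Y(T/2,\lambda)$ is holomorphic and satisfies the same
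bound on $\partial\Delta$. The logarithm of its modulus is subharmonic. The mean value of
$|\re\lambda|$ on $\partial\Delta$ is $2Kn/\pi$, and the Poisson kernel, normalized to
have mean $1$, is at least $1/3$ when $|\zeta|\le Kn/2$. Since $2/(3\pi)>1/5$,
\[
\left|\frac{\zeta}{Kn}\right|^{n+1}|Y(T/2,\lambda)|\le Ce^{-\delta Kn/5}
\qquad\text{for }0<|\zeta|\le Kn/2\,.
\]

Now let $|\zeta|=\eta n$. By~(\ref{eq:K}), $|Y(T/2,\lambda)|\le C$. We
integrate~(\ref{eq:Y}) back to $t=0$ and we use~(\ref{eq:bounds}) and
$2L\eta<T\eta/2<1$. We get
\[
|D\,\phi(0,\lambda)|\le|X(0,\lambda)|+|Y(0,\lambda)|\le Ce^n\,.
\]
On the other hand, $n!\ge(n/e)^n$ gives
\[
|\phi(0,\lambda)|\ge\frac{n!}{2b^n(\eta n)^{n+1}}-C\ge\frac{e^{3n}}n-C\,.
\]
Hence, for large $j$, $|D|\le e^{-n}$ on the circle $|\zeta|=\eta n$. By the maximum
principle, the same holds inside this circle.

\emph{Step 5: conclusion.} Let $\omega$ be real and $|\omega-\nu_j|\le\eta n_j/2$.
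By~(\ref{eq:kloc}) and Rouch\'e's theorem, the equation $k(\lambda)=\ii\omega$ has a
solution with $|\zeta|<\eta n_j$. So, for all large $j$,
\[
|D(-\omega^2)|\le e^{-n_j}\qquad\text{when }|\omega-\nu_j|\le\eta n_j/2\,.
\]
The function $H(\omega)=D(-\omega^2)$ does not depend on $j$. By~(\ref{eq:D})
and~(\ref{eq:asy}) it is entire of exponential type and bounded on $\R$. For large $j$
the intervals above are disjoint, and the $j$-th one contributes at most
$-\eta n_j^2/(2\nu_j^2)$ to the integral~(\ref{eq:logint}). By~(c), the integral is
$-\infty$. Therefore $D\equiv0$, that is $m_1\equiv m_2$, and so $q_1=q_2$.\fine

\begin{Remark}{\rm The proof gives two further facts.
\begin{itemize}
\item In practice one measures the traction $-N*y$, from which $y$ cannot be computed
directly when the past is unknown. Theorem~\ref{thm:ident} holds for this output too.
Indeed, let $N*(y_1-y_2)=0$ on $(0,T)$. The right side of~(\ref{eq:X}) now contains the
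term $-S_1S_2(y_1-y_2)$. We remove it by adding
$S_1S_2\,N_\lambda*(y_1-y_2)/N_\lambda(0)$ to $X$, and the same expression with
$E_\lambda*(y_1-y_2)$ to $r$. The bounds~(\ref{eq:bounds}) are unchanged.
\item If $N$ is completely monotone, then $|N_\lambda|+|N_\lambda'|\le CN$ on
$[0,+\infty)$. So the past can have infinite duration, provided that
$\int_{-\infty}^0N(-s)\|w(s)\|_{H^2}\dd s<+\infty$.
\end{itemize}}
\end{Remark}

\section{\label{sec:example}Kernels for which no finite time is sufficient}

We prove that quasi-analyticity of the class cannot be removed from
Theorem~\ref{thm:ident}.

\begin{Theorem}\label{thm:example}
Let $\sum1/\mu_p<+\infty$, let $q\not\equiv0$ be the coefficient in Lemma~\ref{lem:q},
and let $0<\epsilon\le1$. There exists $N\in\cC(M)$, with $N(0)=1$ and
\begin{equation}\label{eq:close}
|N^{(p)}(t)-(-1)^pe^{-t}|\le\epsilon M_pe^{-t}\,,\qquad t\ge0\,,\quad p\ge0\,,
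\end{equation}
which has the following property. For every $T>0$ and every real $f\in H^2(0,T)$ there
exist loadings $F$ and $\tilde F$ such that
\[
F=\tilde F=f\quad\text{and}\quad y_q^F=y_0^{\tilde F}\qquad\text{on }(0,T)\,.
\]
In particular, $T_*(N)=+\infty$.
\end{Theorem}

If $\epsilon M_{p_0}<1$, then~(\ref{eq:close}) gives $(-1)^pN^{(p)}>0$ for $p\le p_0$. So
$N$ is positive, decreasing and convex when $\epsilon$ is small.

The idea is as follows. A string with the Maxwell kernel can be excited and then brought
back exactly to rest. We choose $N$ so that the string with coefficient $0$ responds as
the Maxwell string does, except for a sequence of faint and late echoes. The $j$-th echo
is shaped to reproduce, for a time $j$, the difference between the responses of the two
strings. A loading applied in the remote past then makes up for this difference.

\medskip
\Proof We write $S$, $P$ for $S_0$, $P_0$. In this proof a prime on these functions is
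the derivative with respect to $z=k^2$. We have
\[
S=\frac{\sinh kL}k\,,\qquad P=-\cosh kL\,,\qquad
W:=P'S-PS'=\frac{2kL-\sinh2kL}{4k^3}\,.
\]
For the kernel $e^{-t}$, the function~(\ref{eq:k}) is $z_0=\lambda(\lambda+1)$.

\emph{Step 1: we prescribe the transfer function.} The function $m_0$ has critical
points, the zeros of $W$, so we cannot simply invert it. We perturb it by a multiple of
$W^2$. Define the entire function $U$ by
\begin{equation}\label{eq:U}
P(z)S(z_0)-P(z_0)S(z)=(z-z_0)W(z_0)+(z-z_0)^2U(z_0,z)\,.
\end{equation}
If $|z-z_0|\le1$ then $z=(\lambda+1/2)^2+O(1)$, so $|\re\sqrt z|\le|\re\lambda|+C$. Hence
there is $C_0\ge1$ such that
\[
\Lambda(\lambda)=C_0(1+|\lambda|)^2e^{2L|\re\lambda|}
\]
bounds $|W(z_0)|$, $|z_0W(z_0)|$, $|S(z)S(z_0)|$ and $|z_0U(z_0,z)|$ for every complex
$\lambda$ and $|z-z_0|\le1$. For $U$, use~(\ref{eq:U}) on $|z-z_0|=1$ and the maximum
principle.

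Let $\theta$ be a complex number with $|\theta|<1/(4\Lambda^2)$. We consider the
following equation in $\xi$:
\begin{equation}\label{eq:xi}
\xi+z_0U(z_0,z)\xi^2-S(z)S(z_0)\theta=0\,,\qquad z=z_0\big(1+W(z_0)\xi\big)\,.
\end{equation}
In the disc $|\xi|\le1/(2\Lambda)$ we have $|z-z_0|\le1/2$. On its boundary, the second
term has modulus at most $|\xi|/2$ and the third has modulus less than $|\xi|/2$. By
Rouch\'e's theorem there is exactly one root $\xi(\lambda,\theta)$ inside the disc, and
it is simple. So it is holomorphic in $(\lambda,\theta)$, it is real for real arguments,
and $\xi(\lambda,0)=0$. Cauchy's estimate gives $|\partial_\theta\xi|\le4\Lambda$ for
$|\theta|\le1/(8\Lambda^2)$.

We put $\Theta=W(z_0)\xi$ and $Z=z_0(1+\Theta)$. For $|\theta|\le1/(8\Lambda^2)$ we have
\begin{equation}\label{eq:lip}
|\Theta|\le4\Lambda^2|\theta|\le\tfrac12\,,\qquad|Z-z_0|\le\tfrac12\,,\qquad
|\partial_\theta Z|\le4\Lambda^2\,.
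\end{equation}
In a half plane $\re\lambda\ge\sigma$, independent of $\theta$, it follows that $Z=k^2$
with $k=\lambda+O(1)$ and $\re k\ge1$. There $S(Z)S(z_0)\ne0$, and~(\ref{eq:U})
and~(\ref{eq:xi}) give
\begin{equation}\label{eq:echo}
m_0(Z)=m_0(z_0)+z_0W(z_0)^2\,\theta\,.
\end{equation}

\emph{Step 2: the kernel which corresponds to $\theta$.} Let $\Pi$ be the half plane
$\re\lambda\ge-2$. We call a function $\theta(\lambda)$ \emph{admissible} if it is
continuous on $\Pi$, holomorphic inside, real for real $\lambda$, and
\begin{equation}\label{eq:adm}
(1+|\lambda|)^{p+2}\Lambda^2|\theta|\le\epsilon M_p/8\qquad
\text{on }\Pi\,,\text{ for all }p\ge0\,.
\end{equation}
We substitute $\theta=\theta(\lambda)$ in $\Theta$ and $Z$. By~(\ref{eq:lip}), the
function $\hat\varkappa=-\Theta/(1+\Theta)$ is bounded on $\Pi$ by
$\epsilon M_p(1+|\lambda|)^{-p-2}$, for every $p$. So it is the transform of a real
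smooth function $\varkappa$ which vanishes for $t\le0$. Inversion on the line
$\re\lambda=-2$ gives $|\varkappa^{(p)}(t)|\le\epsilon M_pe^{-2t}$. We define
\[
N^\theta(t)=e^{-t}+\int_0^te^{-(t-s)}\varkappa(s)\dd s\,.
\]
The $p$-th derivative of the integral is $\int_0^te^{-(t-s)}\varkappa^{(p)}(s)\dd s$.
Hence $N^\theta$ satisfies~(\ref{eq:close}), it belongs to $\cC(M)$, and
$N^\theta(0)=1$. Its transform is $1/((\lambda+1)(1+\Theta))=\lambda/Z$. So, for this
kernel, the function $z(\lambda)$ of Lemma~\ref{lem:transfer} is $Z$, and
\begin{equation}\label{eq:rho}
y_q^F-y_0^F=\rho_\theta*F\,,\qquad\hat\rho_\theta=m_q(Z)-m_0(Z)\,.
\end{equation}
By Lemma~\ref{lem:q}, $\hat\rho_\theta$ is $M$-small on $\re\lambda\ge\sigma$. There we
also have $|Z+\omega_n^2|=|k-\ii\omega_n|\,|k+\ii\omega_n|\ge1$. So~(\ref{eq:mq})
and~(\ref{eq:lip}) give, for any two admissible functions,
\begin{equation}\label{eq:rholip}
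|\hat\rho_\theta-\hat\rho_{\tilde\theta}|\le C\Lambda^2|\theta-\tilde\theta|\,,
\qquad\re\lambda\ge\sigma\,.
\end{equation}

\emph{Step 3: the shape of an echo.} The entire function
\[
\hat\Gamma(\lambda)=z_0W(z_0)^2S(z_0)
\]
is the transform of a real distribution $\Gamma$ supported in $[-5L,5L]$. We claim that,
for every admissible $\theta$ and every integer $j\ge1$, there exists $\beta\in\cE$ such
that
\begin{equation}\label{eq:beta}
\operatorname{supp}\beta\subseteq[0,j+6L]\,,\qquad
\Gamma*\beta=\rho_\theta\quad\text{for }t<j\,.
\end{equation}
Let $\re\lambda\ge\sigma$ and $k=\sqrt{z_0}=\lambda+O(1)$. Then
\[
\hat\Gamma=\frac{e^{5kL}}{128k^5}(1-Q)\,,\qquad
1-Q=\big(1-4kLe^{-2kL}-e^{-4kL}\big)^2\big(1-e^{-2kL}\big)\,,
\]
and $|Q|\le C|\lambda|^2e^{-2L\re\lambda}$. Take an integer $J$ with $2LJ\ge j$. The
function
\[
128k^5e^{-5kL}(1+Q+\dots+Q^{J-1})\hat\rho_\theta
\]
is $M$-small. By Lemma~\ref{lem:E} it is the transform of some $\tilde\beta\in\cE$ which
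vanishes for $t\le0$. The transform of $\rho_\theta-\Gamma*\tilde\beta$ is
$Q^J\hat\rho_\theta$, so this difference vanishes for $t<2LJ$. We obtain~(\ref{eq:beta})
with $\beta=\chi\tilde\beta$, where $\chi\in\cE$ equals $1$ on $[0,j+5L]$ and $0$ for
$t\ge j+6L$.

\emph{Step 4: the sequence of the echoes.} Put $t_0=0$ and $t_j=t_{j-1}+2j+12L$. We start
from $\theta_0=0$ and we define
\[
\theta_j=\theta_{j-1}+\varepsilon_je^{-t_j\lambda}\hat\beta_j\,.
\]
Here $\beta_j$ satisfies~(\ref{eq:beta}) with $\theta=\theta_{j-1}$, and
$\varepsilon_j>0$ is so small that
\begin{equation}\label{eq:eps}
\varepsilon_je^{2t_j}(1+|\lambda|)^{p+2}\Lambda^2\big|e^{-4L\lambda}\hat\beta_j\big|
\le2^{-j}\epsilon M_p/8\qquad\text{on }\Pi\,,\text{ for all }p\ge0\,.
\end{equation}
This is possible because, on $\Pi$, $\hat\beta_j$ is $M$-small and
$\Lambda^2|e^{-4L\lambda}|\le C(1+|\lambda|)^4$. Since
$|e^{-(t_j-4L)\lambda}|\le e^{2t_j}$ on $\Pi$, every $\theta_j$ is admissible, and so is
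the uniform limit $\theta$ of the sequence. \emph{Our kernel is $N=N^\theta$.}

From~(\ref{eq:eps}) we also get
\begin{equation}\label{eq:tail}
\Lambda^2|\theta-\theta_{j-1}|\le e^{-(t_j-4L)\re\lambda}\qquad
\text{for }\re\lambda\ge0\,.
\end{equation}
By~(\ref{eq:rholip}), $\rho_\theta=\rho_{\theta_{j-1}}$ for $t<t_j-4L$, and so for $t<j$.
Therefore
\begin{equation}\label{eq:replay}
\Gamma*\beta_j=\rho_\theta\quad\text{for }t<j\,,\qquad j=1,2,\dots
\end{equation}

\emph{Step 5: the past.} Let $T$ and $f$ be given. We extend $f$ to a loading $F$
supported in $[-1,T+1]$, and we fix an integer $j>T+1$. We define $g$ by
\[
\hat g=\varepsilon_j^{-1}e^{t_j\lambda}S(z_0)\hat F\,.
\]
The function $S(z_0)$ is entire in $\lambda$, real for real $\lambda$, and bounded by
$Ce^{L|\re\lambda|}$. So $g$ is a loading, supported in $t\le-t_j+L+j<0$. Hence
$\tilde F=F+g$ equals $f$ on $(0,T)$. By~(\ref{eq:echo}),
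\[
\hat y_0^g=\varepsilon_j^{-1}e^{t_j\lambda}\big(P(z_0)+\hat\Gamma\theta_{j-1}\big)\hat F
+\hat\Gamma\hat\beta_j\hat F
+\varepsilon_j^{-1}e^{t_j\lambda}\hat\Gamma(\theta-\theta_j)\hat F\,.
\]
The first term is the transform of a distribution supported in
\[
t\le-t_j+5L+t_{j-1}+(j+6L)+j<0\,.
\]
By~(\ref{eq:tail}), the third is the transform of a distribution supported in
\[
t\ge-t_j-5L+(t_{j+1}-4L)-1>T\,.
\]
So only the second term is seen on $(0,T)$. By~(\ref{eq:replay}) and~(\ref{eq:rho}), on
this interval
\[
y_0^g=\Gamma*\beta_j*F=\rho_\theta*F=y_q^F-y_0^F\,.
\]
This is the required equality $y_0^{\tilde F}=y_q^F$.\fine

Theorems~\ref{thm:lower},~\ref{thm:ident} and~\ref{thm:example} together give:

\begin{Corollary}
If $\cC(M)$ is quasi-analytic, then $T_*(N)=4L$ for every $N\in\cC(M)$ with $N(0)=1$.
Otherwise, $\cC(M)$ contains a positive, decreasing and convex kernel with $N(0)=1$ and
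$T_*(N)=+\infty$.
\end{Corollary}

\section{Appendix: proofs of the lemmas of Sect.~\ref{sec:prel}}

\subparagraph*{The proof of Lemma~\ref{lem:transfer}}
The difference of two solutions vanishes at both ends. Its coefficients with respect to
the Dirichlet eigenfunctions of $\cL_q$ solve scalar homogeneous Volterra equations and
vanish for large negative times. So they are zero. This proves uniqueness on every
interval $(-\infty,T)$, and the statement on the dependence on $N$.

Consequently, it is sufficient to prove existence when $N$ and its first three
derivatives are bounded. In this case, integration by parts gives
\[
\lambda\hat N(\lambda)=1+N'(0)/\lambda+O(|\lambda|^{-2})\,,\qquad\re\lambda\ge1\,,
\]
and~(\ref{eq:k}) follows. By~(\ref{eq:asy}), $|S_q(z)|\ge|e^{kL}/(4k)|$ for
$\re\lambda\ge\sigma$, if $\sigma$ is large. So $\psi_q/S_q$ is bounded, and its norm in
$H^2(0,L)$ is at most $C|\lambda|^2$. By the theorems of Paley--Wiener and Plancherel,
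$\hat w=\hat F\psi_q/S_q$ defines a function with the stated regularity, which vanishes
for $t<-\tau$. It satisfies $\lambda\hat w=\hat N\cL_q\hat w$ and the boundary
conditions, and $\hat w_x(0,\lambda)=m_q(z)\hat F$.\fine

\subparagraph*{The proof of Lemma~\ref{lem:seq}}
The last statement is checked directly. In general, let $a(r)$ be the number of indices
$p\ge1$ with $\mu_p\le r$. This function is nondecreasing, $a(r)\le r$, and
$\int_1^\infty a(r)r^{-2}\dd r=\sum1/\mu_p=+\infty$. So
$\sum_l2^{-l}a(2^l/\kappa)=+\infty$ for every fixed $\kappa$. We choose
$\kappa_l\ge4$, tending to infinity so slowly that
\begin{equation}\label{eq:div}
\sum_l\kappa_l^{-2}2^{-l}p_l=+\infty\,,\qquad p_l=a(2^l/\kappa_l)\,.
\end{equation}
We discard the indices $l$ with $p_l<\kappa_l2^{l/2}$, whose total contribution
to~(\ref{eq:div}) is finite. For each remaining $l$ we take the frequencies
\[
\nu=2^l+ip_l\,,\qquad i\text{ integer}\,,\quad0\le i\le2^{l-1}/p_l\,,
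\]
each with the exponent $n=\lceil p_l/\kappa_l\rceil$.

These frequencies lie in $[2^l,3\cdot2^{l-1}]$, and $p_l\le2^{l-2}$. So each of them has
distance at least $p_l$ from all the other frequencies. Since
$2^{l/2}\le n\le2p_l/\kappa_l$, we have~(a). For fixed $K$ and large $l$ we have
$Kn\le p_l$, hence $\mu_{Kn}\le2^l/\kappa_l$. This gives~(b). Finally, the block of index
$l$ has at least $2^{l-1}/p_l$ elements. Its contribution to $\sum(n/\nu)^2$ is at least
$\kappa_l^{-2}2^{-l}p_l/8$, and~(c) follows from~(\ref{eq:div}).\fine

\subparagraph*{The proof of Lemma~\ref{lem:E}}
The space $\cE$ is an algebra by Leibniz's rule, since $M_iM_{p-i}\le M_p$. The cutoff
functions are obtained from the classical infinite convolution
(see~\cite[Sect.~1.3]{Hormander}). Given $s>0$, choose integers $p_n$ such that
$\sum_{n\ge1}\sum_{i>p_n}n/\mu_i<s$. The product
\[
H(\omega)=\prod_{n\ge1}\ \prod_{i>p_n}\frac{\sin(n\omega/\mu_i)}{n\omega/\mu_i}
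\]
is the Fourier transform of a probability measure supported in $[-s,s]$. Fix $n$ and $l$,
and let $p>p_n$. We use $|\sin x/x|\le1/|x|$ for the factors $p_n<i\le p$ of the row $n$,
and for the first $p_n+l+2$ factors of the row $n+1$. We bound the other factors by $1$.
This gives
\[
|\omega|^{p+l+2}|H(\omega)|\le C_{n,l}\,n^{-p}M_p\,.
\]
Since $M_p\ge p!$, the sequence $h^pM_p$ has a positive lower bound for every $h>0$. So
Fourier inversion shows that the measure has a density in $\cE$. Its convolutions with
characteristic functions of intervals are the required cutoffs.

Item~2 follows by integrating by parts $p+l$ times. Item~3 follows by differentiating the
inversion formula, and from the Paley--Wiener--Schwartz theorem.\fine

\subparagraph*{The proof of Lemma~\ref{lem:q}}
By Lemma~\ref{lem:E} there is a nonzero function $\alpha\in\cE$ which is odd,
$2L$-periodic and zero near $t=0$. We expand
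\[
\alpha=\sum_{n\ge1}c_ns_n\,,\qquad s_n(t)=\frac{\sin\omega_nt}{\omega_n}\,,\qquad
a_n:=\|s_n\|^2_{L^2(0,L)}=\frac L{2\omega_n^2}\,.
\]
The $c_n$ decay faster than any power of $n$. After multiplying $\alpha$ by a constant,
we can assume $\sum|c_n|a_n<1$. For $\re k\ge1$,
\[
\sum_{n\ge1}\frac{c_n}{k^2+\omega_n^2}=\int_0^\infty e^{-kt}\alpha(t)\dd t\,.
\]
Integration by parts shows that this function is $M$-small. It is not identically zero.
So it remains to find a smooth $q$ which satisfies~(\ref{eq:mq}).

We use the construction of Gelfand and Levitan~\cite{GL}. The kernel
$\Phi(x,y)=\sum c_ns_n(x)s_n(y)$ is smooth and symmetric, with $\Phi_{xx}=\Phi_{yy}$ and
$\Phi(0,y)=0$. For $x\le L$ it defines an operator of norm less than $1$ on $L^2(0,x)$.
So the equation
\begin{equation}\label{eq:GL}
A(x,y)+\Phi(x,y)+\int_0^xA(x,r)\Phi(r,y)\dd r=0\,,\qquad0\le y\le x\le L\,,
\end{equation}
has a unique solution, which is smooth and satisfies $A(x,0)=0$. Put
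$q(x)=-2\frac{\mathrm d}{\mathrm dx}A(x,x)$. Applying $\partial_x^2-\partial_y^2$
to~(\ref{eq:GL}) and using uniqueness, we get $A_{xx}-A_{yy}+qA=0$. It follows that
\[
\varphi(x,z)=\frac{\sinh kx}k+\int_0^xA(x,y)\frac{\sinh ky}k\dd y\,,\qquad z=k^2\,,
\]
solves $\cL_q\varphi=z\varphi$, $\varphi(0)=0$, $\varphi'(0)=1$.

Since $\Phi(L,\cdot)=0$, we have $A(L,\cdot)=0$. The Wronskian of $\psi_q$ and $\varphi$
is constant, so $S_q(z)=\varphi(L,z)=S_0(z)$. Now we differentiate~(\ref{eq:GL}) with
respect to $x$ at $x=L$, and we integrate against $s_n$. We find
\[
(1+c_na_n)\int_0^LA_x(L,y)s_n(y)\dd y=-c_na_ns_n'(L)\,,
\]
so that $\varphi'(L,-\omega_n^2)=s_n'(L)/(1+c_na_n)$. At $z=-\omega_n^2$ we have
$\psi_q=P_q\varphi$ and $\psi_q'(L)=-1$. Hence $P_q=(1+c_na_n)P_0$ at this point. The
residue of $m_0=-k\coth kL$ at $z=-\omega_n^2$ is $1/a_n$, so the residue of $m_q-m_0$ is
$c_n$.

Therefore the difference of the two sides of~(\ref{eq:mq}) is entire. By~(\ref{eq:D}),
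(\ref{eq:asy}) and $S_q=S_0$, the left side is bounded uniformly on the circles
$|k|=(n+1/2)\pi/L$, and it tends to $0$ as $z\to+\infty$. The same is true of the right
side. Liouville's theorem gives~(\ref{eq:mq}).\fine

\end{document}
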